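\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\sep}{\mathrm{sep}}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}
\title{Separation, Pooling, and a Short Proof\\ of the Disclosure Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Khachatryan and Lukyanov (2025) study publication of an incumbent's past conduct in a two-market entry game. With uniform setup costs, they find a nonempty open set of primitives on which the response technology reverses the surplus-maximizing policy. Full publication is optimal under shared response costs if it is cheap enough, no publication is optimal under matched separable costs, and neither economy uses a capability audit. This note gives a shorter, self-contained proof of the whole theorem. One example with integer investments shows that reputation can be worth more under shared costs. The prior and the cost of imitation are then chosen so that full publication almost separates the types in one economy and almost pools them in the other. At that boundary each welfare comparison has a single term, whose sign is known. No expansions or comparisons of convergence rates are needed.
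\end{abstract}

\section{Introduction}
\label{sec:introduction}

A public record of an incumbent's conduct informs later entrants. It also gives a less capable incumbent a reason to act like a capable one. In the model of \citet{kl2025}, the information can lower total surplus, while the imitation can raise it because it takes the form of cost-reducing investment. Which effect prevails can depend on whether the incumbent's later responses draw on a common resource. How much calculation does it take to establish this?

Their Theorem 1 compares two technologies with the same early and single-market payoffs, under uniform setup costs. On a nonempty open set of primitives, sufficiently cheap publication should be complete under shared costs, while nothing should be published under separable costs. Their proof uses a family indexed by $\varepsilon$. The type-dependent cost coefficients are of order $\varepsilon$, the market asymmetry and the cost of imitation are of order $\varepsilon^2$, and the setup-cost support is of order $\varepsilon^{-1}$. Expanding the payoffs then allows an information loss of order $\varepsilon^3$ to be compared with an imitation gain of order $\varepsilon^4$.

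This note proves the same theorem with the later markets held fixed. The starting point is that each effect can be switched off. If the types separate under full publication, there is no imitation and only the information loss remains. If they pool, the record is uninformative and only the investment gain remains. When reputation is worth more under shared costs, the two cases can be arranged together. The cost of imitation places the separable economy at the edge of separation, and the prior places the shared economy at the edge of pooling. The reversal holds just inside this boundary.

Two further observations keep the argument short. A single symmetric example, with investments of $2$, $3$, and $4$, verifies the ranking of reputation values and all the restrictions on later competition. In addition, one chord inequality identifies the optimal policy under both technologies, including all ties.

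\subsection{Related literature}

The model and the theorem are due to \citet{kl2025}. So are several ingredients that are derived again below: the Cournot accounting, the linear reputation value and quadratic welfare function, the indifference argument for equilibrium, and the formula for the gain from full publication. Their construction also uses nearly symmetric markets, a wide setup-cost support, and a separable imitation threshold close to one. The changes here are the exact example and the choice of a prior near the pooling boundary, which replace their Appendix A.4, and the chord inequality, which does the work of their Propositions 2 and 3. None of their results is assumed.

Entry deterrence through imitation goes back to \citet{krepswilson1982} and \citet{milgromroberts1982}. Khachatryan and Lukyanov identify \citet{hwangkirby2000} as the nearest earlier study of disclosure and entry. Evaluating a signal through the curvature of a function of the posterior is a standard device; see \citet{kg2011}.

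Section \ref{sec:model} restates the model. Section \ref{sec:response} gives the example, and Section \ref{sec:reputation} finds the equilibrium. Section \ref{sec:policy} proves the theorem, and Section \ref{sec:discussion} comments on the reach of the construction.

\section{The model}
\label{sec:model}

An incumbent privately knows its type $\theta\in\{H,L\}$. The prior probability of the capable type $H$ is $\mu\in(0,1)$. The incumbent meets one rival in an early market and then faces a potential entrant in two later markets. Later profit and surplus are discounted by $\delta\in(0,1]$. The solution concept is perfect Bayesian equilibrium.

\subsection{The later markets}

Market $i\in\{1,2\}$ has price $c_0+A_i$ minus total output, where $A_1>A_2>0$. Both firms start with marginal cost $c_0>0$. The entrant privately observes a setup cost $z$, uniform on $[0,Z]$ and independent of everything else. It chooses a set $S\subseteq\{1,2\}$ and pays $|S|z$. The incumbent sees $S$ and publicly reduces its marginal cost by $x_i\in[0,c_0]$ in each $i\in S$. Cournot competition follows. Markets outside $S$ remain monopolies with cost $c_0$. Under the shared and separable technologies, investment costs are
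\[
 C^{\sh}_\theta=\frac\chi2\sum_{i\in S}x_i^2+\frac{\gamma_\theta}2\Big(\sum_{i\in S}x_i\Big)^2,
 \qquad
 C^{\sep}_\theta=\frac{\chi+\gamma_\theta}2\sum_{i\in S}x_i^2,
\]
where $0<\gamma_H<\gamma_L$ and $d=\chi-8/9>0$.

In a duopoly of size $A$ with cost reduction $x<A$, the incumbent earns $(A+2x)^2/9$, its rival earns $(A-x)^2/9$, and consumers receive $(2A+x)^2/18$. The rival and consumers together obtain
\begin{equation}
 \frac{A^2}3+\frac{x^2}6.
 \label{eq:others}
\end{equation}
In a monopoly market, profit is $A^2/4$ and consumer surplus is $A^2/8$.

\subsection{The early market and information policy}

The early market is a duopoly of size $A_P$. The incumbent either does nothing or \emph{responds}, reducing its marginal cost by a fixed $y\in(0,\min\{A_P,c_0\})$ at cost $(\chi+\gamma_\theta)y^2/2$. Its current gain from responding, the low type's cost of imitation, and the surplus created by a low-type response are, respectively,
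\begin{equation}
 g_\theta=\frac{4A_Py}9-\frac{d+\gamma_\theta}2y^2,\qquad
 \kappa=-g_L,\qquad h=\frac{y^2}6-\kappa.
 \label{eq:early}
\end{equation}
The last expression uses \eqref{eq:others}.

A policy $(\alpha,\tau)\in[0,1]^2$ is set before the type is drawn. With probability $\alpha$, a public audit reveals the type before the early action. If there is no audit, the early action is published with probability $\tau$, and otherwise the entrant sees an empty record. Both lotteries are independent of type and conduct, and the entrant learns nothing else about the early market. The policy costs $a\alpha+(1-\alpha)c\tau$, with $a,c\geq0$. Welfare $\mathcal W(\alpha,\tau)$ is expected discounted consumer surplus plus all profits, net of investment, setup, and policy costs.

The \emph{primitives} are $(A_1,A_2,c_0,\chi,\gamma_H,\gamma_L,Z)$, which describe the later markets, and $(A_P,y,\mu,\delta)$. Open sets of primitives are open in $\mathbb R^{11}$.

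\section{Responses and entry scope}
\label{sec:response}

\subsection{Payoffs after entry}

It is enough to consider $c_0<A_2$, so that no feasible investment drives the entrant out. Up to a constant, the incumbent maximizes $\sum_{i\in S}4A_ix_i/9-Q(x)$, where $Q=C_\theta-\frac49\sum_{i\in S}x_i^2$ is a positive definite quadratic form. The stationary point is continuous in the primitives, and it is the unique optimum whenever it is feasible. At that point $Q(x)$ equals half of the linear term, so investment adds $\sum_{i\in S}2A_ix_i/9$ to profit.

Let $B_\theta(S)$ be the entrant's operating profit. Measured against monopoly, let $\ell_\theta(S)$ be the incumbent's loss and $\omega_\theta(S)$ the gain in surplus before setup costs. At a feasible stationary point,
\begin{equation}
 \begin{gathered}
 B_\theta(S)=\sum_{i\in S}\frac{(A_i-x_i)^2}9,\qquad
 \ell_\theta(S)=\sum_{i\in S}\Big(\frac{5A_i^2}{36}-\frac{2A_ix_i}9\Big),\\
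 \omega_\theta(S)=\sum_{i\in S}\Big(\frac{5A_i^2}{24}+\frac{x_i^2}6\Big)-\ell_\theta(S).
 \end{gathered}
 \label{eq:payoffs}
\end{equation}
Investment in a single entered market is proportional to its size, so market 1 is the entrant's better singleton. When the entrant assigns probability $p$ to $H$, write $V_1(p)$ and $V_2(p)$ for its expected operating profits from $\{1\}$ and $\{1,2\}$, and put $T_k=V_k(0)-V_k(1)$.

The theorem requires the following conditions to be verified. They are Assumption 1 of \citet{kl2025}, apart from a density requirement that the uniform distribution meets.

\begin{assumption}
\label{ass:later}
For both types and every nonempty $S$, the stationary point satisfies $0<x_i<\min\{A_i,c_0\}$. Also $0<\ell_\theta(\{1\})<\ell_\theta(\{1,2\})$ and $0<T_1<T_2$. The cutoffs $V_1(p)$, $V_2(p)-V_1(p)$, and $V_2(p)/2$ belong to $(0,Z)$ for all $p\in[0,1]$.
\end{assumption}

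\subsection{An example with integer responses}

Suppose entry is optimal at belief $p$. Let $\Lambda_\theta(p)$ be type $\theta$'s expected loss. Let $W(p)$ be the expectation of $\omega_\theta(S)-|S|z$ when the type is $H$ with probability $p$.

\begin{lemma}
\label{lem:example}
There is an open neighborhood of
\begin{equation}
 (A_1,A_2,c_0,d,\gamma_H,\gamma_L)=(27,27,5,2,1,2)
 \label{eq:base}
\end{equation}
in which the following hold whenever $A_1>A_2$ and $Z>10^4$. Both technologies satisfy Assumption \ref{ass:later}, and one-market entry is never optimal under shared costs. For each technology,
\begin{equation}
 \Lambda_\theta(p)=\Lambda_\theta(0)-v_\theta p,\qquad
 W(p)=W(0)+\xi p-\eta p^2,
 \label{eq:reduced}
\end{equation}
with $0<v_\theta<1/10$ and $\eta>0$. These coefficients are continuous functions of the later-market primitives alone, and $v_L^{\sep}<v_L^{\sh}$.
\end{lemma}

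\begin{proof}
Define per-market payoffs $B_\theta^i,\ell_\theta^i,\omega_\theta^i$ as the payoffs from $\{i\}$ under separable costs, and as half the payoffs from $\{1,2\}$ under shared costs. Put
\[
 t_i=B_L^i-B_H^i,\quad s_i=\omega_H^i-\omega_L^i,\quad
 v_\theta=\frac1Z\sum_{i=1}^2\ell_\theta^it_i,\quad
 \eta=\frac1Z\sum_{i=1}^2t_i\Big(s_i+\frac{t_i}2\Big).
\]

At \eqref{eq:base}, the first-order conditions give $x_i=12/(2+2\gamma_\theta)$ for a pair of markets under shared costs, and $x_i=12/(2+\gamma_\theta)$ in every other case. By \eqref{eq:payoffs}, the outcomes per entered market are
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & Type & Investment & Entrant profit & Incumbent loss\\
\midrule
Singleton or separable pair & $H$ & $4$ & $529/9$ & $309/4$\\
 & $L$ & $3$ & $576/9$ & $333/4$\\
Shared pair & $H$ & $3$ & $576/9$ & $333/4$\\
 & $L$ & $2$ & $625/9$ & $357/4$\\
\bottomrule
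\end{tabular}
\end{center}
Thus $t_i=47/9$ under separable costs and $t_i=49/9$ under shared costs. Investments lie in $(0,5)$, each pair loss is at least twice the positive singleton loss, $0<T_1=47/9<2t_i=T_2$, and all three cutoffs lie in $(0,100)$. Surplus in \eqref{eq:payoffs} increases with investment, so $s_i>0$ and $Z\eta>0$. Each loss in the table is below $90$, so $0<Zv_\theta<2\cdot90\cdot49/9<1000$. Both $\ell_L^i$ and $t_i$ are larger under shared costs, so $Zv_L^{\sep}<Zv_L^{\sh}$. Finally, under shared costs,
\begin{equation}
 B_\theta(\{i\})<\tfrac12B_\theta(\{1,2\})\quad\text{for both types and both markets}.
 \label{eq:nosingle}
\end{equation}
Cutoffs are affine in $p$ and need checking only at $p=0,1$. The list therefore consists of finitely many strict inequalities between continuous functions that do not depend on $Z$. They persist, together with $c_0<A_2$, in a neighborhood of \eqref{eq:base}.

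Now consider entry in that neighborhood. Let $B^i(p)=B_L^i-pt_i$ and $\omega^i(p)=\omega_L^i+ps_i$. Under separable costs, payoffs add across markets, so market $i$ is entered when $z<B^i(p)$. Under shared costs, let $u$ be the entrant's expected net payoff from the pair. By \eqref{eq:nosingle}, a singleton pays strictly less than $u/2\leq\max\{0,u\}$ and is never optimal. Both markets are then entered when $z<V_2(p)/2=B^i(p)$. Ties have probability zero. In either case, integration over $z$ gives
\[
 \Lambda_\theta(p)=\frac1Z\sum_{i=1}^2\ell_\theta^iB^i(p),\qquad
 W(p)=\frac1Z\sum_{i=1}^2\Big[\omega^i(p)B^i(p)-\frac{B^i(p)^2}2\Big],
\]
which is \eqref{eq:reduced}.
\end{proof}

The table shows why reputation is worth more under shared costs. Against two-market entry, sharing lowers each type's investment by one unit. The incumbent then loses more from entry. The investment gap between the types is unchanged, but it matters more to the entrant, whose profit is steeper at lower investment.

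\section{Reputation and imitation}
\label{sec:reputation}

Write $D(p)=\Lambda_L(0)-\Lambda_L(p)$. The equilibrium and uniqueness conditions in Proposition 1 of \citet{kl2025} are
\begin{equation}
 g_H>0>g_L,\qquad \delta D(\mu)<\kappa<\delta D(1),\qquad
 g_H>\delta[\Lambda_H(0)-\Lambda_H(1)].
 \label{eq:original}
\end{equation}
In the setting of Lemma \ref{lem:example}, they are equivalent to
\begin{equation}
 \mu<\tau_0<1\quad\text{and}\quad g_H>\delta v_H,
 \qquad\text{where }\tau_0=\frac{\kappa}{\delta v_L}.
 \label{eq:conditions}
\end{equation}

\begin{lemma}
\label{lem:equilibrium}
Take either technology in Lemma \ref{lem:example}, and suppose \eqref{eq:conditions} holds. Without an audit, every $\tau$ gives a unique equilibrium outcome, up to zero-probability entry ties. Type $H$ responds, and the overall probability of a response is
\[
 w=\mu\max\{1,\tau/\tau_0\}.
\]
At records that occur, the posterior is $\mu/w$ after a response, $0$ after no response, and $\mu$ after an empty record.
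\end{lemma}

\begin{proof}
Let $p_R$ and $p_N$ be the beliefs after a published response and a published absence of response. An empty record leads to the same entry after either action, so type $\theta$ gains $g_\theta+\tau\delta v_\theta(p_R-p_N)$ by responding. For $H$ this is at least $g_H-\delta v_H>0$. If $\tau=0$, type $L$ does not respond, and $w=\mu$.

Let $\tau>0$, so that $p_R=\mu/w$. If $w=1$, the low type's gain is at most $\delta v_L(\mu-\tau_0)<0$, a contradiction. Hence $w<1$ and $p_N=0$, and that gain is $\delta v_L(\tau\mu/w-\tau_0)$. Optimality requires it to be nonpositive, and zero if $w>\mu$. The only solution with $w\geq\mu$ is $w=\mu\max\{1,\tau/\tau_0\}$. This value is below one because $\mu<\tau_0$. With the stated Bayesian beliefs both types then act optimally, so the equilibrium exists.
\end{proof}

After an audit, conduct cannot affect beliefs. Type $H$ then responds and type $L$ does not, exactly as at $\tau=0$.

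\section{Publication and welfare}
\label{sec:policy}

\subsection{A chord inequality for both technologies}

\begin{proposition}
\label{prop:policy}
Under the hypotheses of Lemma \ref{lem:equilibrium}, suppose $h>0$. The gain from full publication over no publication, before policy costs, is
\begin{equation}
 \Delta=\mu\Big[\frac{1-\tau_0}{\tau_0}\,h-\delta\eta(\tau_0-\mu)\Big].
 \label{eq:delta}
\end{equation}
For every $a\geq0$, the unique optimal policy is $(\alpha,\tau)=(0,1)$ if $c<\Delta$ and $(0,0)$ if $c>\Delta$. If $c=\Delta$, exactly these two policies are optimal.
\end{proposition}

\begin{proof}
The posterior has mean $\mu$, so \eqref{eq:reduced} gives $\mathbb E W(p)=W(\mu)-\eta\operatorname{Var}(p)$. Under an audit, the variance is $\mu(1-\mu)$ and there is no imitation. Without an audit, the variance is $\tau\mu(\mu/w-\mu)$ and a low-type response occurs with probability $w-\mu$. Write $x_+=\max\{x,0\}$. By Lemma \ref{lem:equilibrium},
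\[
 w-\mu=\frac{\mu}{\tau_0}(\tau-\tau_0)_+,\qquad
 \frac{\tau\mu}w=\tau-(\tau-\tau_0)_+.
\]
The gross gain from publication at rate $\tau$ is therefore
\[
 \Phi(\tau)=\mu\Big(\frac h{\tau_0}+\delta\eta\Big)(\tau-\tau_0)_+-\delta\eta\mu(1-\mu)\tau,
\]
and $\Phi(1)=\Delta$. Since $0<\tau_0<1$, the chord inequality $(\tau-\tau_0)_+\leq\tau(1-\tau_0)$ holds on $[0,1]$, with equality only at the endpoints. Consequently,
\begin{align*}
 \mathcal W(\alpha,\tau)-\mathcal W(0,0)
 &=(1-\alpha)[\Phi(\tau)-c\tau]-\alpha[a+\delta\eta\mu(1-\mu)]\\
 &\leq(1-\alpha)\tau(\Delta-c)\\
 &\leq\max\{0,\Delta-c\}.
\end{align*}
The first inequality is strict except at $(0,0)$ and $(0,1)$, where the gains are $0$ and $\Delta-c$. This proves all three cases.
\end{proof}

The imitation gain in \eqref{eq:delta} vanishes at $\tau_0=1$, the separating end of the range in \eqref{eq:conditions}. The information loss vanishes at $\tau_0=\mu$, the pooling end. It remains to put the two economies near opposite ends.

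\subsection{Opposite publication rules}

\begin{theorem}[\citealp{kl2025}, Theorem 1]
\label{thm:main}
With uniform setup costs, there is a nonempty open set of primitives on which both technologies satisfy Assumption \ref{ass:later} and conditions \eqref{eq:original}, and on which the following hold for every $a\geq0$.
\begin{enumerate}[label=(\roman*)]
\item Under shared costs, the gross gain $\Delta_{\sh}$ from full publication is positive. The unique optimum is full publication without an audit if $0\leq c<\Delta_{\sh}$, and no publication without an audit if $c>\Delta_{\sh}$. At $c=\Delta_{\sh}$, exactly these two policies are optimal.
\item Under separable costs, the unique optimum for every $c\geq0$ is no publication without an audit.
\end{enumerate}
Throughout this set, one-market entry is not optimal under shared costs at any posterior. In particular, the reversal does not rely on disclosure removing that scale of entry.
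\end{theorem}

\begin{proof}
Start from \eqref{eq:base} and lower $A_2$ slightly, staying in the neighborhood of Lemma \ref{lem:example}. Fix $Z>10^4$, $y=1$, and $\delta\in(0,1)$. This fixes $v_\theta$ and $\eta$ in both economies, and also
\[
 m=v_L^{\sep}/v_L^{\sh}\in(0,1).
\]
For $r\in(0,1)$, choose the two remaining primitives as
\begin{equation}
 A_P=\tfrac94\big(2-r\delta v_L^{\sep}\big),\qquad \mu=r^2m.
 \label{eq:choice}
\end{equation}
By \eqref{eq:early}, $\kappa=r\delta v_L^{\sep}\in(0,1/10)$. Hence $A_P>y$, $h=1/6-\kappa>1/15$, and $g_H=1/2-\kappa>\delta v_H$ in both economies. The imitation thresholds satisfy
\[
 \mu=r^2m\;<\;\tau_0^{\sh}=rm\;<\;\tau_0^{\sep}=r\;<\;1.
\]
Thus \eqref{eq:conditions} holds in both. As $r\uparrow1$, formula \eqref{eq:delta} gives
\[
 \Delta_{\sep}\longrightarrow-\delta\eta^{\sep}m(1-m)<0,\qquad
 \Delta_{\sh}\longrightarrow(1-m)\Big(\frac16-\delta v_L^{\sep}\Big)>0.
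\]
Fix $r<1$ for which $\Delta_{\sep}<0<\Delta_{\sh}$.

At this point the parameter restrictions of Section \ref{sec:model}, conditions \eqref{eq:conditions}, and the signs of $h$, $\Delta_{\sep}$, and $\Delta_{\sh}$ all hold as strict inequalities between continuous functions. The hypotheses of Lemma \ref{lem:example} are open as well. All of these therefore hold on an open neighborhood in $\mathbb R^{11}$. There, Proposition \ref{prop:policy} gives (i) and (ii), and Lemma \ref{lem:example} gives Assumption \ref{ass:later} and the claim about one-market entry.
\end{proof}

\section{Implications and limits}
\label{sec:discussion}

The proof compares the technologies only through the inequality $v_L^{\sep}<v_L^{\sh}$. It needs no estimate of the gap between these values or of the size of the information loss. In the example the gap is modest: $m$ is close to $(333\cdot47)/(357\cdot49)\approx0.89$.

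Choosing the prior near $m$ is a convenience. The construction of Khachatryan and Lukyanov allows any prior below one half, and the present example allows any fixed $\mu\in(0,m)$. To see this, note that $m$ does not depend on $Z$, whereas $\eta^{\sh}$ is proportional to $1/Z$. Take $Z$ large enough that $\eta^{\sh}<(1-m)/15$, and keep $A_P$ as in \eqref{eq:choice}. For $r$ near one, $\mu<rm$ and $\Delta_{\sh}/\mu\geq(1-m)h-\eta^{\sh}>0$. Meanwhile $\Delta_{\sep}/\mu$ tends to $-\delta\eta^{\sep}(1-\mu)<0$, and the proof concludes as before.

Like the original argument, this one establishes existence. It does not measure the set of economies with a reversal. It uses uniform setup costs to obtain \eqref{eq:reduced}, and it ranks only the audit and publication policies of Section \ref{sec:model}.

\end{document}
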